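# Architectural Universality of Learning with Truncated Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-prop, the original LSTM learning rule and truncated backpropagation through time all discard most terms of the gradient. Standard guarantees require the discarded terms to be small. We remove this requirement for wide networks in the NTK parametrization, for every architecture built from smooth coordinatewise gates and arbitrarily shared weight matrices. We show that a truncation is a descent method for all gates and data if and only if the weight it gives to a backward path depends only on the matrices the path crosses and the parameter it updates. We then show that any such rule that keeps the paths crossing no matrix, e-prop in particular, is at most quadratically worse than backpropagation. It fits every dataset on which the NTK is nonsingular. Without any assumption on the data, its average regret over $N$ examples against an NTK ball is $O(N^{-1/4})$. The required width is polynomial in the size and Lipschitz gain of the unrolled network.

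## 1 Introduction

The gradient of a recurrent network is a sum over backward paths through its unrolled computation. Many learning rules keep only some of these paths. Truncated backpropagation through time (TBPTT) keeps those inside a time window (Williams & Peng, 1990). The original LSTM rule (Hochreiter & Schmidhuber, 1997) and e-prop (Bellec et al., 2020; see also Murray, 2019) keep those that never cross a recurrent weight matrix. The resulting update is in general not the gradient of any function, so two properties need proof.

- **Descent.** A small step does not increase the loss to first order.
- **Reach.** The rule learns what backpropagation learns, at comparable cost.

Descent can fail (Tallec & Ollivier, 2017). It is usually recovered by assuming that the network forgets geometrically and taking a long window. That approach does not apply to e-prop, which has no window to lengthen. We know of no earlier proof of either property for e-prop on a nonlinear network with a dense recurrent matrix at standard initialization.

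**Our Contribution.** We settle both questions in the kernel regime, for all architectures in the class above.

1. We characterize the rules that have Descent (Theorem 5.3). E-prop always qualifies. A time window qualifies on a plain RNN, but in general not on a graph with leak or skip connections.
2. We bound the NTK by the square root of the truncated kernel, with a constant polynomial in the size and gain of the network. The square root is optimal (Theorem 5.4).
3. We deduce global convergence and a regret bound at polynomial width (Theorem 5.5). These results hold even if the readout is frozen, so they do not come from training the last layer.

In particular, a sufficiently wide LSTM trained by its original truncated gradient fits arbitrary labels on any finite set of distinct sequences (Corollary 5.6).

## 2 Background

Let $f_1(\Theta),\dots,f_N(\Theta)$ be the outputs of a network on all examples and time steps of interest. A learning rule replaces $\nabla f_j$ by a surrogate $\tilde\nabla f_j$. With loss derivatives $\chi_j$, it moves $\Theta$ by $-\eta\sum_j\chi_j\tilde\nabla f_j$. To first order, $f_i$ then changes by
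$$-\eta\sum_j\langle\nabla f_i,\tilde\nabla f_j\rangle\,\chi_j. \tag{1}$$
For backpropagation, the matrix in (1) is the Neural Tangent Kernel (NTK) of Jacot et al. (2018), which is a Gram matrix. For a truncated rule it need not be symmetric or positive.

**Previous Approaches vs Ours.** The usual analysis bounds the norm of $\nabla f-\tilde\nabla f$. We allow this difference to be larger than $\tilde\nabla f$, and ask when it is *orthogonal* to all the surrogates. A separate argument shows that the retained terms cannot be too small.

**Setup and Notations.** The width is $n$, training steps are indexed by $t$, and sequence positions by $\tau\le T$. The norm $\|\cdot\|$ is the Euclidean norm for vectors (including $\Theta$), the operator norm for matrices, and the $L^2$ norm for random variables. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Motivating Examples

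This section is informal, and the proofs do not use it. Take scalar inputs $\xi_\tau$, standard Gaussian $u,v\in\mathbb R^n$, and $f=v^\top h_T/\sqrt n$. Train only $u$, with a window of $k$ steps.

### 3.1 A Leak

Let $h_\tau=\alpha h_{\tau-1}+u\xi_\tau$. Every path contributes a multiple of $v$ to the gradient, so
$$\langle\nabla f,\tilde\nabla f\rangle\to\Big(\sum_{j}\alpha^j\xi_{T-j}\Big)\Big(\sum_{j<k}\alpha^j\xi_{T-j}\Big).$$
If the only nonzero inputs are $\xi_T=1$ and $\xi_{T-k}=-2\alpha^{-k}$, this equals $-1$. Training goes uphill however wide the network is. This is the cancellation observed by Tallec & Ollivier (2017).

### 3.2 A Recurrent Matrix

Now let $h_\tau=Wh_{\tau-1}+u\xi_\tau$, where $W$ has iid $\mathcal N(0,1/n)$ entries. The path of length $j$ contributes a multiple of $(W^\top)^jv/\sqrt n$. These vectors are asymptotically orthonormal, so
$$\langle\nabla f,\tilde\nabla f\rangle\to\sum_{j<k}\xi_{T-j}^2\ge0.$$
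This kernel ignores old inputs. If $W$ is trained too, however, its one-step gradient contains $h_{T-1}$, which depends on all of them.

**Summary.** Paths that cross the same matrices can cancel and must be kept or dropped together. Paths that cross different matrices do not interact. The paths that cross no matrix already carry information about the whole forward pass.

## 4 Programs and Truncation Rules

We use a form of the Tensor Programs language of Yang (2019). All examples are unrolled into one program.

**Definition 4.1 (Program).** A program is a finite sequence of vectors in $\mathbb R^n$, each created by one of three instructions.

- **Embed:** $g=u\xi$, with a parameter $u\in\mathbb R^{n\times d_u}$ and a fixed $\xi\in\mathbb R^{d_u}$. Biases are the case $\xi=1\in\mathbb R$.
- **MatMul:** $g=Wx$, where $W=\sigma_ww/\sqrt n$, with a parameter $w\in\mathbb R^{n\times n}$ and a constant $\sigma_w>0$.
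- **Nonlin:** $x=\psi(x^1,\dots,x^k)$, with a $C^2$ *gate* $\psi$ applied coordinatewise.

Parameters may be reused freely. The outputs are $f_i=v^\top y_i/\sqrt n$ for designated vectors $y_1,\dots,y_N$ and a separate parameter $v\in\mathbb R^n$. Every vector is assumed to feed some output.

A vector created by Embed or MatMul is a *G-var*. It has the form $g=\theta_ga_g$, where $\theta_g$ is its parameter and $a_g$ is $\xi$ or $\sigma_wx/\sqrt n$. The *graph* of the program has an edge $e$ from each argument of an instruction to its result. The Jacobian $J_e$ of an edge is $W$ for MatMul and a diagonal matrix $D_e$ for Nonlin. A *route* is a possibly empty chain of consecutive edges.

**Definition 4.2 (Paths and words).** A *path* $p\in\mathcal P_i$ is a route traversed backward from $y_i$ to a G-var $g$. Its *word* is $(w_1,\dots,w_k;\theta_g)$, where $w_1,\dots,w_k$ are the parameters of the MatMul edges it crosses, in order. We write $p\cong q$ if $p$ and $q$ have the same word.

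Let $J_p$ be the product of the Jacobians along $p$. Let $\nabla_p$ equal $n^{-1/2}J_p^\top v\,a_g^\top$ in the parameter block $\theta_g$, and zero elsewhere. By the chain rule, $\sum_{p\in\mathcal P_i}\nabla_p$ is the gradient of $f_i$ in all parameters other than $v$.

**Definition 4.3 (Rules).** A *rule* gives each path a weight $\omega(p)\in[0,1]$ and uses
$$\tilde\nabla f_i=\sum_{p\in\mathcal P_i}\omega(p)\nabla_p+\rho_v\nabla_vf_i .$$
Here $\rho_v\in[0,1]$ is fixed throughout, and $\rho_v=0$ freezes the readout. The rule is a *word rule* if $p\cong q$ implies $\omega(p)=\omega(q)$, including when $p$ and $q$ start from different outputs. A word rule is *admissible* if it gives weight $1$ to every path that crosses no matrix.

We represent a rule by an automaton with a finite state set $S$. It starts in a state $s_i$ at $y_i$ and moves from $s$ to $s\cdot e$ on traversing the edge $e$. A path that reaches $g$ in state $s$ receives weight $\rho(g,s)\in[0,1]$. Every rule has such a representation.

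The following rules are admissible.

| Rule | Path weights | States |
|---|---|---|
| Backpropagation | $1$ | $1$ |
| E-prop with symmetric feedback, or the original LSTM truncation, on one recurrent layer | $1$ if no matrix is crossed, else $0$ | $2$ |
| Crossing budget $k$ (on a plain RNN, sliding-window TBPTT) | $1$ if at most $k$ recurrent matrices are crossed, else $0$ | $k+2$ |

**The Infinite-Width Variables.** Take a probability space generated by countably many iid standard Gaussians, and let $\mathcal G\subset L^2$ be their closed linear span. Choose linear isometries
$$\mathsf I_u:\mathbb R^{d_u}\to\mathcal G,\qquad \mathsf I_w:L^2\to\mathcal G,$$
one for each hidden parameter. Take their ranges mutually orthogonal, leaving an infinite-dimensional complement in $\mathcal G$. Define recursively
$$Z^g=\mathsf I_{\theta_g}\mathring a_g,\qquad Z^{\psi(x^1,\dots,x^k)}=\psi(Z^{x^1},\dots,Z^{x^k}),$$
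where $\mathring a_g$ is $\xi$ or $\sigma_wZ^x$. The variables $Z^g$ are jointly centered Gaussian, with
$$\mathbb E Z^gZ^{g'}=\mathbf 1_{\theta_g=\theta_{g'}}\langle\mathring a_g,\mathring a_{g'}\rangle. \tag{2}$$
By induction, the joint law does not depend on the choice of isometries.

For an edge $e$ entering the $j$th argument of $\psi$, put $d_e=\partial_j\psi(Z^{x^1},\dots,Z^{x^k})$. The $k$ crossings of a path $p$ divide it into $k+1$ segments. Let $d^p_0,\dots,d^p_k$ be the products of $d_e$ over these segments. For $p\cong q$ ending at $g$ and $g'$, set
$$\langle p,q\rangle=\langle\mathring a_g,\mathring a_{g'}\rangle\prod_{l=1}^k\sigma_{w_l}^2\prod_{l=0}^k\mathbb E[d_l^pd_l^q],$$
and set $\langle p,q\rangle=0$ if $p\not\cong q$. The *kernel of the rule* is
$$K^\omega_{ij}=\sum_{p\in\mathcal P_i,\,q\in\mathcal P_j}\omega(q)\langle p,q\rangle+\rho_v\,\mathbb EZ^{y_i}Z^{y_j}. \tag{3}$$
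We write $K^{\rm bp}$ for the case $\omega\equiv1$. In that case (3) is the path formula for the NTK of Yang & Littwin (2021).

## 5 Universality of Truncated Learning

**Setup 5.1.** All parameters are initialized iid $\mathcal N(0,1)$, giving $\Theta_0$. Let $M$ bound the number of vectors and edges feeding any single output. Let $B$ bound every $\|\xi\|$, $|\psi(0)|$ and $\sup|\partial_j\partial_l\psi|$. Put $L_e=\sup|\partial_j\psi|<\infty$ on a Nonlin edge and $L_e=\sigma_w$ on a MatMul edge. The *gain* is
$$\Gamma=\max_{x,x'}\sum_{\text{routes }x\to x'}\ \prod_{e\in\text{route}}L_e .$$
For a failure probability $\delta\in(0,1)$, set $P=2+M+B+\Gamma$ and $Q=NP|S|/\delta$.

For example, the leaky RNN
$$h_\tau=\alpha h_{\tau-1}+(1-\alpha)\tanh(Wh_{\tau-1}+u\xi_\tau+b),\qquad h_0=0,\quad 0\le\alpha<1, \tag{4}$$
has $M=O(T)$, and $\Gamma=1$ whenever $\sigma_w\le1$. This includes the standard critical initialization $\sigma_w=1$, where $\|W\|\approx2$.

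We first identify the dynamics of an arbitrary rule.

**Theorem 5.2 (Every rule follows its kernel).** Let $\mathcal B=\{\Theta:\|\Theta-\Theta_0\|\le n^{1/8}\}$. If $n\ge Q^C$, then with probability at least $1-\delta$, for all $i,j$ and all $\Theta,\Theta'\in\mathcal B$,
$$|f_i(\Theta_0)|+\|\tilde\nabla f_i(\Theta)\|\le Q^C,\qquad \big|\langle\nabla f_i(\Theta),\tilde\nabla f_j(\Theta')\rangle-K^\omega_{ij}\big|\le Q^Cn^{-1/6}.$$

By (1), Descent at infinite width therefore means that $\chi^\top K^\omega\chi\ge0$ for all $\chi$.

**Theorem 5.3 (Descent characterizes word rules).**

(a) For a word rule, $K^\omega$ is symmetric and $0\preceq K^\omega\preceq K^{\rm bp}$.

(b) Fix a graph with one output in which every MatMul argument is created by Nonlin, and a rule on it that is not a word rule. Apply the rule to two copies of the graph with shared parameters. Then inputs and affine gates can be chosen for each copy so that $\chi^\top K^\omega\chi<0$ for some $\chi\in\mathbb R^2$.

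The condition on the graph in (b) can always be met by inserting identity gates.

For $K\succeq0$, let $\|z\|_K=\inf\{\|a\|:K^{1/2}a=z\}$ be the associated kernel norm on $\mathbb R^N$.

**Theorem 5.4 (Truncation costs at most a square).** There is $A\le P^C$ such that, for every admissible rule and every $c\in\mathbb R^N$,
$$c^\top K^{\rm bp}c\le A\,\|c\|_1\sqrt{c^\top K^\omega c}. \tag{5}$$
Consequently:

(a) $K^\omega$ and $K^{\rm bp}$ have the same null space, and $\lambda_{\min}(K^\omega)\ge\lambda_{\min}(K^{\rm bp})^2/(A^2N)$. The same holds for principal submatrices. The exponent $2$ cannot be lowered.

(b) If $\|z\|_{K^{\rm bp}}\le R$ and $\epsilon>0$, there is $z'$ with $\|z-z'\|_\infty\le\epsilon$ and $\|z'\|_{K^\omega}\le AR^2/(4\epsilon)$.

Our main result concerns training at finite width.

**Theorem 5.5 (Reach is architecturally universal).** Adopt Setup 5.1 and fix an admissible rule.

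(a) *Fitting.* Let $I\subseteq\{1,\dots,N\}$ carry labels $|f_i^\star|\le B$, and suppose $\lambda=\lambda_{\min}(K^{\rm bp}_{II})>0$. Let $r_t=(f_i(\Theta_t)-f_i^\star)_{i\in I}$ and
$$\Theta_{t+1}=\Theta_t-\eta\sum_{i\in I}r_{t,i}\tilde\nabla f_i(\Theta_t),\qquad 0<\eta\le1/\|K^{\rm bp}_{II}\|.$$
If $n\ge(Q(1+1/\lambda))^C$, then with probability at least $1-\delta$, for all $t$,
$$\|r_t\|\le\Big(1-\frac{\eta\lambda^2}{2A^2N}\Big)^t\|r_0\|.$$
Moreover, all $N$ outputs stay for all time within $n^{-1/7}$ of kernel gradient descent with kernel $K^\omega$, started at $f(\Theta_0)$.

(b) *Learning.* Let $\mathcal L_1,\dots,\mathcal L_N$ be convex and 1-Lipschitz, let $R>0$, and set $\eta=RN^{-1/4}$. At step $t$, predict $\hat f_t=f_t(\Theta_{t-1})$ and update
$$\Theta_t=\Theta_{t-1}-\eta\chi_t\tilde\nabla f_t(\Theta_{t-1}),\qquad \chi_t\in\partial\mathcal L_t(\hat f_t).$$
If $n\ge(Q(1+R))^C$, then with probability at least $1-\delta$,
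$$\frac1N\sum_t\mathcal L_t(\hat f_t)\le\inf_{\|z\|_{K^{\rm bp}}\le R}\frac1N\sum_t\mathcal L_t\big(f_t(\Theta_0)+z_t\big)+\frac{P^CR}{N^{1/4}}.$$

Part (b) needs no eigenvalue or separation assumption. The standard bound for backpropagation against the same comparators is $P^CR/N^{1/2}$. The number of examples sufficient for average regret $\epsilon$ thus goes from $(R/\epsilon)^2$ to $(R/\epsilon)^4$, up to powers of $P$.

For common recurrent networks, the hypothesis of (a) holds automatically. With logistic function $\varsigma$ and $h_0=c_0=0$, an LSTM is
$$c_\tau=\varsigma(z^f_\tau)\,c_{\tau-1}+\varsigma(z^i_\tau)\tanh z^c_\tau,\qquad h_\tau=\varsigma(z^o_\tau)\tanh c_\tau,$$
where $z_\tau^\bullet=W^\bullet h_{\tau-1}+u^\bullet\xi_\tau+b^\bullet$. The forget gate $\varsigma(z^f_\tau)$ may also be replaced by $1$.

**Corollary 5.6.** Take the leaky RNN (4) or an LSTM, with any $\sigma_w>0$. Let the $y_i$ be the states $h$ after reading $N$ distinct nonempty input sequences. Then $K^{\rm bp}\succ0$. Hence, at sufficient width, every admissible rule fits arbitrary labels at a linear rate with probability at least $1-\delta$.

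**Scope.** The results concern the kernel regime, with updates made between sequences and errors fed back through the true readout. They do not cover ReLU or spiking units, attention, layer normalization, or transposed weights in the forward pass. For LSTMs, and for (4) with $\sigma_w>1$, the gain can be exponential in $T$, and our bounds then are too. We have not optimized the exponent $C$ or the rate $n^{-1/6}$.

### 5.1 Proof Sketch

**Key Idea: The E-prop Kernel Is a Dirichlet Form.** Put $F=\sum_ic_iZ^{y_i}$. The paths that cross no matrix compute the derivatives of $F$ in the Gaussian variables $Z^g$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}F\le c^\top K^\omega c$.

Next, rotate every isometry $\mathsf I_\theta$ toward an orthogonal copy. This moves $F$ along a curve in $L^2$ without changing its law, so the curve stays on a sphere of radius $\sqrt{\operatorname{Var}F}$. Its squared initial speed is the hidden-parameter part of $c^\top K^{\rm bp}c$, and its acceleration is bounded. A fast curve on a small sphere must have large acceleration. This gives (5).

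**Finite Width.** Multiplying operator norms would lose a factor of $2$ at every matrix. On a small number of adaptively chosen vectors, however, $W/\sigma_w$ is nearly an isometry. This bounds all Jacobians in terms of $\Gamma$, and it also shows that different words are nearly orthogonal.

## 6 Related Works

Miller & Hardt (2019), Aicher et al. (2019) and Schiller & Müller (2026) bound truncation bias under geometric decay. Massé & Ollivier (2020) prove local convergence of TBPTT for stable systems with growing windows. Fung et al. (2022) prove descent for Jacobian-free backpropagation under contraction and conditioning assumptions. Lam et al. (2023) and Agazzi et al. (2023) analyze truncated training of wide RNNs whose recurrent coupling has mean-field scaling. Marschall et al. (2020) survey online rules for recurrent networks.

Boopathy & Fiete (2022) construct rules that coincide with backpropagation at infinite width by using the full initial Jacobian. Eilers et al. (2024) study an asymmetric kernel of the form (1) for surrogate derivatives.

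For exact gradients, Allen-Zhu et al. (2019) prove convergence of ReLU RNNs at width polynomial in the sequence length. We use their method of passing from fixed vectors to operator norms by splitting coordinates into groups. Yang (2020) and Yang & Littwin (2021) establish the NTK limit for general architectures. Path isomorphism and the asymptotic orthogonality of nonisomorphic paths are due to the latter paper. Theorem 5.2 is a weighted form of their formula, with polynomial dependence on the program. Rates for Tensor Programs are studied by Agazzi et al. (2026) and in arXiv:2612.37191, and we claim no improvement in the rate in $n$.

We also use Gaussian conditioning (Bolthausen, 2014), sup-norm control of backward vectors (Liu et al., 2020), the lazy-training induction (Du et al., 2019), and online gradient descent (Zinkevich, 2003) as applied to wide networks by Cao & Gu (2019).

## 7 Conclusion

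In a wide network, a truncated gradient can be useful while being far from the true gradient. Descent is guaranteed exactly when the rule treats paths with the same word alike. If it also keeps the paths that cross no matrix, it learns the NTK class with at most a quadratic loss. Whether a similar comparison holds under feature learning remains open.

---

**Appendix organization.** Appendix A collects tools. Appendix B proves Theorems 5.3 and 5.4. Appendix C proves Theorem 5.2. Appendix D proves Theorem 5.5 and Corollary 5.6.

## A Preliminaries

We use two classical facts.

- *Gaussian Poincaré inequality.* If $X\sim\mathcal N(0,\Sigma)$ and $\varphi$ is $C^1$ and Lipschitz, then $\operatorname{Var}\varphi(X)\le\mathbb E[\nabla\varphi(X)^\top\Sigma\nabla\varphi(X)]$.
- *Norm of a Gaussian matrix.* An $n\times\ell$ standard Gaussian matrix $G$ satisfies $\Pr(\|G\|>\sqrt n+\sqrt\ell+a)\le e^{-a^2/2}$ for $a\ge0$.

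**Lemma A.1 (Propagation).** Suppose nonnegative numbers satisfy
$$\varepsilon_{x'}\le\varepsilon+(1+1/M)\sum_{e:x\to x'}L_e\varepsilon_x$$
for every vector $x'$. Then every $\varepsilon_{x'}\le3M\Gamma\varepsilon$.

*Proof.* Unroll the recursion. Routes into $x'$ have at most $M$ possible starting points and at most $M$ edges, and $(1+1/M)^M<3$. ∎

In particular $\|Z^x\|\le P^C$. Each $Z^g$ is centered Gaussian, so $\|Z^g\|_{L^4}\le2\|Z^g\|$. Applying the lemma again to $L^4$ norms gives $\|Z^x\|_{L^4}\le P^C$. We call this the *moment argument*.

**Lemma A.2 (Adaptive queries).** Consider finitely many independent standard Gaussian $n\times n$ matrices, independent of a $\sigma$-field $\mathcal F_0$. In each of $\ell\le n/(4M^2)$ rounds, a predetermined matrix $w$ is queried with a vector $x$ that may depend on $\mathcal F_0$ and on everything revealed so far.

Let $o$ be the normalized Gram–Schmidt residual of $x$ against the earlier vectors $o$ of that matrix. If the residual vanishes, choose measurably any unit vector orthogonal to them. Reveal $wo$, which determines $wx$. Collect the vectors $o$ as the columns of $O_w$, and put $G_w=wO_w$. Then:

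(a) The $G_w$ are independent standard Gaussian matrices, independent of $\mathcal F_0$.

(b) For independent copies $w'$, the matrices $\tilde w=w+(w'-w)O_wO_w^\top$ are independent standard Gaussian matrices, independent of $\mathcal F_0$ and of everything revealed.

(c) With probability at least $1-\ell e^{-n/(8M^2)}$, every query satisfies $\|wx\|\le(1+1/M)\sqrt n\,\|x\|$.

*Proof.* We claim that, given the past, the restrictions of the matrices to their unqueried subspaces are independent standard Gaussian maps. If this holds before a round, then $o$ is a known unit vector in one such subspace. So $wo$ is standard Gaussian and independent of the restriction to the rest of that subspace, and the claim persists. This proves (a). Filling in the queried directions with $w'$ gives (b). For (c), write $wx=G_wO_w^\top x$ and use the norm bound with $a=\sqrt n/(2M)$. ∎

## B The Limiting Kernels

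### B.1 Proof of Theorem 5.3

(a) For a word $\mathrm w$, let $K_{\mathrm w}(i,j)$ be the sum of $\langle p,q\rangle$ over the paths $p\in\mathcal P_i$ and $q\in\mathcal P_j$ with that word. Up to the positive factor $\prod_l\sigma_{w_l}^2$, this is the Gram matrix of the tensors
$$\sum_{p\in\mathcal P_i\text{ with word }\mathrm w}d^p_0\otimes\cdots\otimes d^p_k\otimes\mathring a_{g(p)},$$
where $g(p)$ is the endpoint of $p$. Hence $K_{\mathrm w}\succeq0$. For a word rule,
$$K^\omega=\sum_{\mathrm w}\omega(\mathrm w)K_{\mathrm w}+\rho_v\big(\mathbb EZ^{y_i}Z^{y_j}\big)_{ij}, \tag{6}$$
and the claim follows from $0\le\omega\le1$.

(b) Choose $p\cong q$ with $\omega(p)\ne\omega(q)$ and with the least possible number $k$ of crossings. In the first copy, let every gate on $p$ return its argument along $p$. If $p$ ends at a MatMul, make the gate feeding that MatMul the constant $1$. Set all other gates to zero and all inputs to the first basis vector. Treat the second copy in the same way, using $q$.

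In the first copy, the only paths that can contribute to (3) are the initial segments $p_0,\dots,p_k=p$, where $p_l$ has $l$ crossings. In the second they are the corresponding $q_0,\dots,q_k$. The two copies apply the same matrices to the same starting vector, and all gate derivatives along these paths equal $1$. Therefore
$$\langle p_l,p_l\rangle=\langle p_l,q_l\rangle=\langle q_l,q_l\rangle=:\gamma_l,\qquad\gamma_k>0,\qquad Z^{y_1}=Z^{y_2}.$$
So $K^\omega_{ij}=\Omega_j$ does not depend on $i$. Minimality gives $\omega(p_l)=\omega(q_l)$ for $l<k$, and thus $\Omega_1-\Omega_2=(\omega(p)-\omega(q))\gamma_k\ne0$. Then
$$\chi^\top K^\omega\chi=(\chi_1+\chi_2)(\Omega_1\chi_1+\Omega_2\chi_2)$$
is a product of two linearly independent forms, so it takes negative values. ∎

### B.2 Proof of Theorem 5.4

Fix $c\ne0$. Let $F=\sum_ic_iZ^{y_i}$ and $\kappa=\sum_{\mathrm w}c^\top K_{\mathrm w}c$.

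**Step 1: The variance.** Composing gates expresses $F$ as a Lipschitz $C^1$ function $\varphi$ of the Gaussian vector $(Z^g)_g$. Its partial derivative $\partial_g\varphi$ is $\sum_ic_i\sum_pd_0^p$, where $p\in\mathcal P_i$ ranges over the paths that end at $g$ and cross no matrix. By the Poincaré inequality, (2), (6) and admissibility,
$$\operatorname{Var}F\le\sum_{\theta_g=\theta_{g'}}\langle\mathring a_g,\mathring a_{g'}\rangle\,\mathbb E[\partial_g\varphi\,\partial_{g'}\varphi]=\sum_{\mathrm w\text{ without crossings}}c^\top K_{\mathrm w}c\le c^\top K^\omega c. \tag{7}$$

**Step 2: A rotation.** Choose a second family of isometries $\mathsf I'_\theta$ into $\mathcal G$, so that all ranges of both families are mutually orthogonal. For $\vartheta\ge0$, let $\mathsf I^\vartheta_\theta=\cos\vartheta\,\mathsf I_\theta+\sin\vartheta\,\mathsf I'_\theta$. These are again isometries with orthogonal ranges. The variables $Z^x_\vartheta$ and $F_\vartheta$ built from them have the same law as $Z^x$ and $F$. Hence
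$$\|F_\vartheta-F\|\le2\sqrt{\operatorname{Var}F}. \tag{8}$$
Define tangent variables by
$$\dot Z^{u\xi}=\mathsf I'_u\xi,\qquad \dot Z^{Wx}=\sigma_w(\mathsf I'_wZ^x+\mathsf I_w\dot Z^x),\qquad \dot Z^{x'}=\sum_{e:x\to x'}d_e\dot Z^x\ \text{ at a gate}.$$
Put $\dot F=\sum_ic_i\dot Z^{y_i}$. Since $\dot Z^g\in\mathcal G$, the moment argument gives $\|\dot Z^x\|_{L^4}\le P^C$.

**Step 3: The speed.** We show that $\|\dot F\|^2=\kappa$. In this step, paths may start at any vector. Unrolling the tangent recursion gives $\dot Z^{y_i}=\sum_{p\in\mathcal P_i}T_p$, where $T_p=d_0^pU_p$ and
$$U_p=\begin{cases}\mathsf I'_{\theta_g}\mathring a_g&\text{if $p$ ends at $g$ without a crossing},\\ \sigma_w\mathsf I_wT_{p'}&\text{if $p$ first crosses $w$ and then continues as $p'$}.\end{cases}$$

Each $U_p\in\mathcal G$ is orthogonal to every $Z^g$. Without crossings, this follows from orthogonality of the ranges. Otherwise, by induction, $U_{p'}$ is centered and independent of the family $(Z^x)_x$. So $\mathbb E[T_{p'}Z^x]=0$ for every $x$, and hence $\mathsf I_wT_{p'}\perp\mathsf I_wZ^x$. The remaining $Z^g$ lie in other ranges.

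The Gaussian family $(U_p)_p$ is therefore independent of $(Z^x)_x$, and
$$\mathbb E[T_pT_q]=\mathbb E[d_0^pd_0^q]\,\mathbb E[U_pU_q].$$
The last factor is $\sigma_w^2\mathbb E[T_{p'}T_{q'}]$ if both paths first cross the same $w$. It is $\langle\mathring a_g,\mathring a_{g'}\rangle$ if neither has a crossing and $\theta_g=\theta_{g'}$. In all other cases it is zero. By induction $\mathbb E[T_pT_q]=\langle p,q\rangle$, which proves the claim.

**Step 4: The acceleration.** Let $E^x=Z^x_\vartheta-Z^x-\vartheta\dot Z^x$. Because the ranges are orthogonal,
$$\|\mathsf I_\theta^\vartheta-\mathsf I_\theta\|=|e^{i\vartheta}-1|\le\vartheta,\qquad \|\mathsf I_\theta^\vartheta-\mathsf I_\theta-\vartheta\mathsf I'_\theta\|=|e^{i\vartheta}-1-i\vartheta|\le\vartheta^2/2.$$
At an Embed this gives $\|E^g\|\le B\vartheta^2/2$. At a MatMul,
$$E^{Wx}=\sigma_w\big[\mathsf I_w^\vartheta E^x+(\mathsf I_w^\vartheta-\mathsf I_w-\vartheta\mathsf I'_w)Z^x+\vartheta(\mathsf I_w^\vartheta-\mathsf I_w)\dot Z^x\big],$$
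so $\|E^{Wx}\|\le\sigma_w\|E^x\|+P^C\vartheta^2$. At a gate, the Lipschitz bounds and Taylor's theorem give
$$\|E^{x'}\|\le\sum_{e:x\to x'}L_e\|E^x\|+\frac{B\vartheta^2}2\Big(\sum_{e:x\to x'}\|\dot Z^x\|_{L^4}\Big)^2.$$
By Lemma A.1, $\|E^x\|\le A_0\vartheta^2$ for all $\vartheta\ge0$, where $A_0=P^C$.

**Step 5: The inequality.** Combining (8) with Steps 3 and 4,
$$\vartheta\sqrt\kappa\le2\sqrt{\operatorname{Var}F}+A_0\|c\|_1\vartheta^2.$$
Take $\vartheta=\sqrt\kappa/(2A_0\|c\|_1)$ and apply (7). This gives $\kappa\le8A_0\|c\|_1\sqrt{c^\top K^\omega c}$.

The readout term $\kappa_v=\rho_v\mathbb EF^2$ satisfies both $\kappa_v\le c^\top K^\omega c$ and $\sqrt{\kappa_v}\le P^C\|c\|_1$. Thus $\kappa_v\le P^C\|c\|_1\sqrt{c^\top K^\omega c}$. Since $c^\top K^{\rm bp}c=\kappa+\kappa_v$, we obtain (5). Taking $c$ to be a basis vector also gives
$$K^\omega_{ii}\le K^{\rm bp}_{ii}\le A^2. \tag{9}$$

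**Consequences.** The bounds in (a) follow from (5), $\|c\|_1\le\sqrt N\|c\|$ and Theorem 5.3(a).

For sharpness, take one output $y=W\psi(b)$, with a bias $b$, $\sigma_w=1$ and $\psi(z)=\epsilon^2\sin(z/\epsilon)$. Here $P$ stays bounded as $\epsilon\to0$. With $Z\sim\mathcal N(0,1)$, the rule that crosses no matrix has
$$K^\omega=(1+\rho_v)\mathbb E\psi(Z)^2\le2\epsilon^4,\qquad\text{while}\qquad K^{\rm bp}\ge\mathbb E\psi'(Z)^2\ge\epsilon^2/2.$$

For (b), inequality (5) and $\sqrt{ab}\le\epsilon a+b/(4\epsilon)$ give
$$R\sqrt{c^\top K^{\rm bp}c}\le\epsilon\|c\|_1+\frac{AR^2}{4\epsilon}\sqrt{c^\top K^\omega c}.$$
The left side is the support function of the $K^{\rm bp}$-ball of radius $R$. The right side is the support function of the Minkowski sum of the $\ell_\infty$-ball of radius $\epsilon$ and the $K^\omega$-ball of radius $AR^2/(4\epsilon)$. Both sets are compact and convex, so the first lies in the second. ∎

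## C Finite Width: Proof of Theorem 5.2

**Notations.** We write $X\lesssim Y$ for $X\le Q^CY$. For random quantities, such a bound is asserted outside an event of probability $\delta/100$, simultaneously over the at most $Q^C$ indices involved. By Markov's inequality and a union bound, $\mathbb EX^2\lesssim Y^2$ for deterministic $Y$ implies $|X|\lesssim Y$ in this sense. Fewer than 100 exceptional events are used. The exponent in the assumption $n\ge Q^C$ is chosen last.

### C.1 The Forward Pass

Let $\mathbf x_\alpha$ list the $\alpha$th coordinates of all vectors at initialization, and let $\mathbf Z=(Z^x)_x$.

**Lemma C.1.** Fix a list of at most $Q^C$ functions with $|\varphi(0)|+\operatorname{Lip}\varphi\lesssim1$. For all $\varphi,\varphi'$ in the list,
$$\Big|\frac1n\sum_\alpha\varphi(\mathbf x_\alpha)\varphi'(\mathbf x_\alpha)-\mathbb E\varphi(\mathbf Z)\varphi'(\mathbf Z)\Big|\lesssim n^{-1/6}.$$

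*Proof.* Put $\epsilon=n^{-1/6}$.

*Regularizing the limit.* For each MatMul $g=Wx$, take a new standard Gaussian $\zeta_g\in\mathcal G$, orthogonal to the others and to the ranges of all $\mathsf I_\theta$. Define variables $\bar Z$ like $Z$, except that $\bar Z^g=\sigma_w\mathsf I_w(\bar Z^x+\epsilon\zeta_g)$. Lemma A.1 and the moment argument give $\|\bar Z^x-Z^x\|\lesssim\epsilon$ and $\|\bar Z^x\|_{L^4}\lesssim1$.

Fix $w$, and list its uses in order as $g_j=Wx_j$. Put $Y_j=\bar Z^{x_j}+\epsilon\zeta_{g_j}$. The $\zeta$'s are independent of the $\bar Z$'s, so
$$\mathbb E[YY^\top]=\Lambda\Lambda^\top\succeq\epsilon^2I,$$
where $\Lambda$ is lower triangular with positive diagonal. Then $\bar Z^{g_j}=\sigma_w\sum_{l\le j}\Lambda_{jl}\gamma_{w,l}$, where $\gamma_{w,l}=\mathsf I_w(\Lambda^{-1}Y)_l$. The $\gamma_{w,l}$ are independent standard Gaussians, independent of the $\zeta$'s and of the Embed variables.

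*An iid version.* Draw independent standard Gaussian vectors $\bar\zeta_g\in\mathbb R^n$, and let them and the Embed parameters generate $\mathcal F_0$. Construct vectors $\bar x$ in program order, leaving Embed and Nonlin instructions unchanged. At $g_j$, query $w$ with $\bar Y_j=\bar x_j+\epsilon\bar\zeta_{g_j}$ and set
$$\bar g_j=\sigma_w\sum_{l\le j}\Lambda_{jl}G_{w,l},$$
where $G_{w,l}$ is the $l$th revealed column. By Lemma A.2(a), the rows of $(\bar x,\bar\zeta)$ are iid copies of $(\bar Z,\zeta)$.

Write $\bar Y_j=\sqrt n\sum_{l\le j}\hat\Lambda_{jl}o_l$, with $\hat\Lambda_{jj}\ge0$. Then $W\bar Y_j=\sigma_w\sum_l\hat\Lambda_{jl}G_{w,l}$. The matrix $\hat\Lambda\hat\Lambda^\top$ is the empirical Gram matrix of the $\bar Y_j$, so the fourth moment bounds give $\|\hat\Lambda\hat\Lambda^\top-\Lambda\Lambda^\top\|\lesssim n^{-1/2}$.

For $X=\Lambda^{-1}\hat\Lambda$ we obtain $\|XX^\top-I\|\lesssim n^{-1/2}\epsilon^{-2}=\epsilon$. In particular $\|X^{-1}\|\le2$, and
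$$\|X^\top-X^{-1}\|=\|X^{-1}(XX^\top-I)\|\lesssim\epsilon.$$
Here $X^\top$ is upper triangular and $X^{-1}$ is lower triangular, so the off-diagonal entries of $X$ are $\lesssim\epsilon$ in absolute value. Also $|X_{jj}-1|\le|X_{jj}-1/X_{jj}|\lesssim\epsilon$. Thus $\|\hat\Lambda-\Lambda\|\lesssim\epsilon$, and $\|W\bar Y_j-\bar g_j\|\lesssim\epsilon\sqrt n$.

*Comparison.* Compute the true forward pass by making the further queries $x_j-\bar Y_j$. Lemma A.2(c) gives
$$\|g_j-\bar g_j\|\le(1+1/M)\sigma_w\|x_j-\bar x_j\|+Q^C\epsilon\sqrt n.$$
By Lemma A.1, $\|x-\bar x\|\lesssim\epsilon\sqrt n$ for all $x$. By Cauchy–Schwarz, replacing $x$ by $\bar x$ and $Z$ by $\bar Z$ in the statement costs $\lesssim\epsilon$. What remains is an iid average with variance $\lesssim1/n$. ∎

In particular, $\|x\|\lesssim\sqrt n$ and $\|a_g\|\lesssim1$ at initialization. Since $v$ is independent of the forward pass, $|f_i(\Theta_0)|\lesssim1$.

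### C.2 The Jacobians

Form the *lifted graph* with vertices $(x,s)$, $s\in S$. For each edge $e:x\to x'$ and each state $s$, it has an edge $(x,s\cdot e)\to(x',s)$ carrying $J_e$. Routes into $(x',s)$ correspond bijectively to routes into $x'$, so Lemma A.1 holds on this graph too.

Let $\mathbf J$ be the block matrix of these edges, with rows indexed by heads and columns by tails. It is nilpotent. Put
$$\mathbf R=(I-\mathbf J)^{-1},\qquad b^i=\mathbf R^\top\iota_iv,$$
where $\iota_i$ inserts a vector in the block $(y_i,s_i)$. The block $b^i_{g,s}$ is the sum of $J_p^\top v$ over the paths $p\in\mathcal P_i$ that reach $g$ in state $s$. Therefore
$$\tilde\nabla_\theta f_i=\frac1{\sqrt n}\sum_{g:\theta_g=\theta}\ \sum_s\rho(g,s)\,b^i_{g,s}a_g^\top. \tag{10}$$
The true gradient is (10) with $\rho\equiv1$.

We regard $\mathbf R$ as a function of the diagonal matrices $D=(D_e)$ and the square parameters $w$. Their initial values are $D^0$ and $w^0$. Let $\tilde w$ be the matrices given by Lemma A.2(b) for the queries of the initial forward pass.

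**Lemma C.2.** We have $\|\mathbf R(D^0,\tilde w)\|\lesssim1$. Also, $\|\mathbf R(D,w)\|\lesssim1$ simultaneously for all diagonal $D$ and all $w$ with
$$\|D_e\|\le L_e,\qquad\|D_e-D_e^0\|_F\le n^{1/4},\qquad\|w-w^0\|_F\le n^{1/8}.$$

*Proof.* Fix deterministic diagonal matrices $\Delta=(\Delta_e)$. Let $D^\Delta_e$ be $D^0_e+\Delta_e$ with entries clipped to $[-L_e,L_e]$, and write $\mathbf R^\Delta=\mathbf R(D^\Delta,w^0)$.

For a fixed unit vector $z$, run the forward pass and then compute $\mathbf R^\Delta z$ by forward substitution. This takes $\lesssim1$ adaptive queries. By Lemmas A.2(c) and A.1, every block of $\mathbf R^\Delta z$ has norm at most $3M\Gamma$, except with probability $Q^Ce^{-n/(8M^2)}$.

Split the coordinates into $\lesssim1$ groups of size at most $n/(100M^2)$. The unit sphere of each group has a $\frac12$-net of size at most $5^{n/(100M^2)}$. A union bound over these nets bounds $\mathbf R^\Delta$ on each group. Summing over groups gives $\|\mathbf R^\Delta\|\le Q^C$, except with probability $Q^Ce^{-n/(10M^2)}$. The same argument, with the forward pass included in $\mathcal F_0$, bounds $\mathbf R(D^0,\tilde w)$.

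Now let $\Delta$ range over the families with entries in $n^{-1/8}\mathbb Z$ and $\|\Delta_e\|_F\le n^{1/4}$. The diagonal of $n^{1/8}\Delta_e$ is an integer vector of $\ell_1$ norm at most $n^{3/4}$. So there are at most $(2n+1)^{NMn^{3/4}}$ such families, and a union bound over them succeeds when $n\ge Q^C$.

Given $(D,w)$ as in the statement, round $D-D^0$ toward zero to obtain one of these $\Delta$. Then $\|D_e-D_e^\Delta\|\le n^{-1/8}$ and $\|W-W^0\|\le\Gamma n^{-3/8}$. The two block matrices $\mathbf J$ thus differ by $\lesssim n^{-1/8}$ in norm. A Neumann series gives $\|\mathbf R(D,w)\|\le2\|\mathbf R^\Delta\|$. ∎

### C.3 Deriving the Kernel

**Lemma C.3.** At initialization, $|\langle\nabla f_i,\tilde\nabla f_j\rangle-K^\omega_{ij}|\lesssim n^{-1/6}$.

*Proof.* Let $\tilde{\mathbf R}=\mathbf R(D^0,\tilde w)$ and $\tilde b^i=\tilde{\mathbf R}^\top\iota_iv$. Each $w-\tilde w$ has rank at most $NM$. So
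$$\mathbf R-\tilde{\mathbf R}=\mathbf R(\mathbf J-\tilde{\mathbf J})\tilde{\mathbf R}$$
has rank $\lesssim1$. Its norm is $\lesssim1$ by Lemma C.2, and it is independent of $v$. Hence $\|b^i-\tilde b^i\|\lesssim1$, while $\|b^i\|,\|\tilde b^i\|\lesssim\sqrt n$. Replacing $b$ by $\tilde b$ in (10) therefore changes the kernel by $\lesssim n^{-1/2}$.

Let $\mu$ range over lifted G-vars and $\nu$ over lifted MatMul vectors. Grouping backward routes by their last crossing gives
$$\tilde b^i_\mu=H_{i\mu}v+\sum_\nu H_{\nu\mu}\tilde W_\nu^\top\tilde b^i_\nu. \tag{11}$$
Here $H_{i\mu}$ sums the products of the $D^0_e$ over crossing-free backward routes from $(y_i,s_i)$ to $\mu$. The matrix $H_{\nu\mu}$ does the same, starting from the lifted argument of $\nu$.

Each $H$ is diagonal, with entries $h(\mathbf x_\alpha)$ for a function satisfying $|h|\le\Gamma$. Differentiating one edge at a time gives $\operatorname{Lip}h\le M^2B\Gamma^2$. By Lemma C.1, for any two such matrices,
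$$\big|n^{-1}\operatorname{tr}(HH')-\mathbb E[hh']\big|\lesssim n^{-1/6},$$
where $h$ and $h'$ are evaluated at $\mathbf Z$ inside the expectation.

Evaluating (11) for all $i$ makes $\lesssim1$ adaptive queries to the matrices $\tilde w^\top$. Apply Lemma A.2 with $\mathcal F_0$ generated by $v$ and the forward pass. If $\nu$ uses $w$, then
$$\tilde W_\nu^\top\tilde b^i_\nu=\sigma_wG_wc^i_\nu,\qquad c^i_\nu=O_w^\top\tilde b^i_\nu/\sqrt n,\qquad\|c_\nu^i\|\lesssim1.$$
Put $\beta_{\mu\mu'}=\langle\tilde b^i_\mu,\tilde b^j_{\mu'}\rangle/n$. If $\nu$ and $\nu'$ use the same matrix, then $\langle c^i_\nu,c^j_{\nu'}\rangle=\beta_{\nu\nu'}$.

The vector $v$ and the columns of all the $G_w$ are independent standard Gaussian vectors, independent of the matrices $H$. For two of them, $\gamma$ and $\gamma'$, the quantity $\gamma^\top HH'\gamma'/n$ has conditional variance at most $2\Gamma^4/n$. Its conditional mean is $\operatorname{tr}(HH')/n$ if they are the same vector, and zero otherwise. All these quantities are thus simultaneously within $Q^Cn^{-1/2}$ of their means. Taking inner products in (11),
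$$\beta_{\mu\mu'}=\mathbb E[h_{i\mu}h_{j\mu'}]+\sum_w\ \sum_{\nu,\nu'\text{ using }w}\sigma_w^2\,\mathbb E[h_{\nu\mu}h_{\nu'\mu'}]\,\beta_{\nu\nu'}+\varepsilon_{\mu\mu'},$$
with $|\varepsilon_{\mu\mu'}|\lesssim n^{-1/6}$.

Unroll this triangular recursion. The coefficient of each error term is bounded by a product of two route sums, hence by $\Gamma^2$. The total error is therefore $\lesssim n^{-1/6}$. The main term is the sum of $\prod_l\sigma_{w_l}^2\prod_l\mathbb E[d_l^pd_l^q]$ over the pairs $p\in\mathcal P_i$, $q\in\mathcal P_j$ that end at $\mu,\mu'$ and cross the same sequence of matrices.

Finally, Lemma C.1 approximates $\langle a_g,a_{g'}\rangle$ and $\langle y_i,y_j\rangle/n$ by their limits. Substituting into (10) gives (3). ∎

### C.4 Away from Initialization

Let $\Theta\in\mathcal B$, and move from $\Theta_0$ to $\Theta$ along a segment parametrized by $[0,1]$. The derivatives of the vectors satisfy
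$$\dot x'=z_{x'}+\sum_{e:x\to x'}J_e\dot x,$$
where $z_g=(\theta_g-\theta_g^0)a_g$ at G-vars and $z=0$ at gates. Copying this system to all states shows that it is solved by applying $\mathbf R$.

As long as $\max_x\|x-x^0\|\le n^{1/5}$, we have $\|a_g\|\lesssim1$ and $\|D_e-D^0_e\|_F\le BMn^{1/5}\le n^{1/4}$. Lemma C.2 then gives $\|\dot x\|\lesssim n^{1/8}$, so the threshold $n^{1/5}$ is never reached. Thus, throughout $\mathcal B$,
$$\|\mathbf R\|\lesssim1,\qquad\|x-x^0\|+\|D_e-D_e^0\|_F\lesssim n^{1/8},\qquad\|a_g-a_g^0\|\lesssim n^{-3/8}.$$

Write $b=b^i(\Theta)$ and $b^0=b^i(\Theta_0)$. Given the hidden parameters, each coordinate of $b^0$ is centered Gaussian with variance at most $\|\mathbf R(D^0,w^0)\|^2$. So $\|b^0\|_\infty\lesssim\sqrt{\log n}$. Subtracting the equations $b=\iota_iv+\mathbf J^\top b$ at the two points gives
$$b-b^0=\mathbf R^\top\big[\iota_i(v-v^0)+(\mathbf J-\mathbf J^0)^\top b^0\big].$$
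In the last term, a gate edge contributes at most $\|D_e-D_e^0\|_F\|b^0\|_\infty$, and a MatMul edge at most $\|W-W^0\|\|b^0\|$. Hence $\|b-b^0\|\lesssim n^{1/8}\sqrt{\log n}$.

By (10) and $\nabla_vf_i=y_i/\sqrt n$, both $\nabla f_i$ and $\tilde\nabla f_i$ have norm $\lesssim1$ at $\Theta_0$. Both change by $\lesssim n^{-3/8}\sqrt{\log n}$ on $\mathcal B$. Together with Lemma C.3, this proves Theorem 5.2. ∎

## D Proof of Main Result

Work on the event of Theorem 5.2. Suppose $\Theta$ and $\Theta'=\Theta-\eta\sum_j\chi_j\tilde\nabla f_j(\Theta)$ both lie in $\mathcal B$. Integrating $\nabla f$ along the segment between them gives
$$f(\Theta')-f(\Theta)=-\eta(K^\omega+E)\chi,\qquad\|E\|\le\varepsilon:=Q^Cn^{-1/6}. \tag{12}$$

### D.1 Proof of Theorem 5.5(a)

Let $\lambda_0=\lambda^2/(A^2N)$. By Theorems 5.3(a) and 5.4(a), $\|I-\eta K^\omega_{II}\|\le1-\eta\lambda_0$. The assumed width ensures $\varepsilon\le\lambda_0/2$.

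Suppose that up to step $t$ the iterates lie in $\mathcal B$ and the stated decay holds. Then
$$\eta\sum_{l\le t}\|r_l\|\le2\|r_0\|/\lambda_0\lesssim1/\lambda_0. \tag{13}$$
So $\|\Theta_{t+1}-\Theta_0\|\le Q^C/\lambda_0\le n^{1/8}$. Now (12) gives $\|r_{t+1}\|\le(1-\eta\lambda_0/2)\|r_t\|$, which completes the induction.

Let $\mathring f_t$ and $\mathring r_t$ be the outputs and residuals of kernel gradient descent, and put $e_t=r_t-\mathring r_t$. Then $e_0=0$ and
$$\|e_{t+1}\|\le(1-\eta\lambda_0)\|e_t\|+\eta\varepsilon\|r_t\|.$$
Summing and using (13) gives $\eta\sum_t\|e_t\|\lesssim\varepsilon/\lambda_0^2$. By (9) and (12),
$$\|f(\Theta_t)-\mathring f_t\|\le\eta\sum_{l<t}\big(\varepsilon\|r_l\|+\|K^\omega\|\|e_l\|\big)\lesssim\varepsilon(\lambda_0^{-1}+\lambda_0^{-2}).$$
At the assumed width, the resulting bound is at most $n^{-1/7}$. ∎

### D.2 Proof of Theorem 5.5(b)

Since $|\chi_t|\le1$, induction shows that the parameters move at most $\eta NQ^C\le n^{1/8}$ in total. So (12) applies at every step.

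Write $K^\omega_{ij}=\langle\phi_i,\phi_j\rangle$, where $\phi_i$ are the columns of $(K^\omega)^{1/2}$. By (9), $\|\phi_i\|\le A$. Put $m_t=-\eta\sum_{l<t}\chi_l\phi_l$. Summing (12) gives
$$|\hat f_t-f_t(\Theta_0)-\langle\phi_t,m_t\rangle|\le\eta N\varepsilon\le\eta.$$

Fix $z$ with $\|z\|_{K^{\rm bp}}\le R$. Theorem 5.4(b), with $\epsilon=\eta$, gives a vector $m^\star$ such that
$$|z_t-\langle\phi_t,m^\star\rangle|\le\eta\ \text{ for all }t,\qquad\|m^\star\|\le AR^2/(4\eta).$$
By convexity,
$$\mathcal L_t(\hat f_t)-\mathcal L_t(f_t(\Theta_0)+z_t)\le\chi_t\langle\phi_t,m_t-m^\star\rangle+2\eta.$$
Expanding $\|m_{t+1}-m^\star\|^2$ gives
$$\chi_t\langle\phi_t,m_t-m^\star\rangle\le\frac{\|m_t-m^\star\|^2-\|m_{t+1}-m^\star\|^2}{2\eta}+\frac{\eta A^2}2.$$
Averaging over $t$ and using $\eta=RN^{-1/4}$, the average regret is at most
$$\frac{A^2R^4}{32\eta^3N}+\frac{\eta A^2}2+2\eta\le(A^2+2)\,RN^{-1/4}.\qquad∎$$

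### D.3 Proof of Corollary 5.6

In an LSTM, $\|c_\tau\|_\infty\le T$ for all parameter values. Inside the gate for $c_\tau$, replace $c_{\tau-1}$ by a smooth compactly supported function of it that equals the identity on $[-T-1,T+1]$. This changes no values or Jacobians, and it places the network in Setup 5.1.

Let $\Pi$ be the set of nonempty prefixes of the given sequences. Let $Z^\pi$ be the limit variable of the state $h$ after reading $\pi$, with $Z^\emptyset=0$. We claim that $1$ and the $Z^\pi$, $\pi\in\Pi$, are linearly independent. Then $\operatorname{Var}F>0$ for all $c\neq0$, and (7) gives $K^{\rm bp}\succeq K^\omega\succ0$. We prove the claim by comparing poles, as in Fefferman (1994).

Assume the claim for lengths below $\ell$. For $\pi=(\pi^-,\xi)\in\Pi$ of length at most $\ell$, set
$$\zeta_\pi=\sigma_w\mathsf I_wZ^{\pi^-}+\mathsf I_u\xi.$$
In the LSTM case, use the parameters of the output gate. By the induction hypothesis, the $\zeta_\pi$ are distinct elements of $\mathcal G$, so their values are almost surely distinct.

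Let $\beta$ be the corresponding bias variable. It is independent of the variables $Z^g$ of all other parameters, and we condition on those. Any almost sure linear relation then becomes an identity between meromorphic functions of $\beta$.

For the leaky RNN,
$$Z^\pi-\alpha Z^{\pi^-}=(1-\alpha)\tanh(\beta+\zeta_\pi).$$
The right sides have pairwise disjoint, nonempty sets of poles. Together with $1$ they are therefore linearly independent. The left sides are an invertible triangular transformation of the $Z^\pi$, so the claim follows.

For the LSTM, $Z^\pi=\varsigma(\beta+\zeta_\pi)\tanh Z^{c(\pi)}$, and the second factor does not involve $\beta$. With the other Gaussian variables fixed, $Z^{c(\pi)}$ is strictly increasing in the variable of the bias $b^c$. It is therefore almost surely nonzero. The functions $\varsigma(\beta+\zeta_\pi)$ also have pairwise disjoint, nonempty sets of poles, so the same argument applies.

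This completes the induction. Theorem 5.5(a), with $B$ enlarged to bound the labels, gives the convergence statement. ∎
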